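# Projection Learning with Unknown Horn Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function has a Horn cover of size $m$ if $\{0,1\}^n$ is the union of $m$ intersection-closed sets, on each of which the function is constant. Such functions are shown to be PAC learnable with membership queries, under every distribution and with circuits as hypotheses, in quasi-polynomial time $(m\log n)^{O(\log^2 n)}$. The result applies to monotone term decision lists, to Boolean combinations of polylogarithmically many Horn formulas, and to projective DNF whose projections have any length but at most one negated variable each.

## 1 Introduction

Valiant's *projection learning* [20] describes a target concept by a team of experts. Each expert is a simple function responsible for one region of the instance space, called a projection, and experts agree wherever their regions meet. When the projections are subcubes and the experts are conjunctions, the target is a *projective DNF*. Sloan, Szörényi and Turán [15] studied the structure, query complexity and revision of this class, as part of the search for expressive classes that can be learned.

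Their revision algorithm and Valiant's learning algorithm both assume that the projections come from a list known in advance, and they run one learner for every entry. For projections given by $k$ literals the list has $2^k\binom nk$ entries, even if the target uses only a few of them. Hence only short projections can be handled. In this paper we ask whether a learner with membership queries can do without the list.

Some restriction is needed, since every DNF is projective once projections may be arbitrary terms. Two classical results suggest one. Bshouty [4] learns functions that have both a small DNF and a small CNF, that is, functions that are constant on each of a few subcubes covering $\{0,1\}^n$. Angluin, Frazier and Pitt [2], extending Angluin's algorithm for monotone DNF [1], learn Horn formulas. Both algorithms run in polynomial time with membership and equivalence queries. In both cases $\{0,1\}^n$ is a union of a few sets that are closed under componentwise AND and on which the target is constant. We call such a family a *Horn cover*.

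Our main result is that this closure property alone is enough for quasi-polynomial learning. Functions with a Horn cover of size $m$ are PAC learnable with membership queries, under every distribution, in time

$$(m\log n)^{O(\log^2 n)}\cdot \mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

The learner is told only $m$ and $n$. The sets of the cover may overlap, and they are not assumed to have short descriptions. If the target has at most $\nu$ relevant variables, where $\nu$ is known, then $n$ can be replaced by $\nu$ in the numbers of examples and queries, apart from a factor polylogarithmic in $n$.

The theorem gives learning time $2^{\mathrm{polylog}\,n}$ for polynomial-size representations of the following kinds:

- projective DNF whose projections have any length and at most one negated variable each, also when the experts are Horn formulas or decision trees;
- decision lists and decision trees whose tests are such terms;
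- nested differences of Horn formulas, of any depth;
- arbitrary Boolean functions of polylogarithmically many Horn formulas, monotone DNFs and decision trees.

Allowing two negated variables in the first item already makes the problem as hard as learning general DNF.

Decision lists over monotone terms were introduced by Guijarro, Lavín and Raghavan [10], who gave query algorithms for subclasses. Takimoto, Sakai and Maruoka [16] learn the exclusive-or of a constant number of monotone DNFs. Helmbold, Sloan and Warmuth [11] learn nested differences of an intersection-closed class without queries, but their method needs the closure algorithm for the base class to be efficient. We know of no earlier quasi-polynomial algorithm for general monotone term decision lists, or for the last two classes above.

The proof has two parts. First we recover the label of a vector from the labels of its meets with a few stored vectors. This step combines known tools. The Lovász theta function separates graphs covered by few cliques from graphs with a large independent set [9, 14], a fact that Tardos [17] used in circuit complexity. Yao's hybrid argument [21] turns this test into a weak predictor, as in the work of Vadhan [18] and of Kothari and Livni [13] on learning by refutation. Boosting then compresses the labels, as in Freund [7]. Querying the meet of two examples goes back to [2].

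The second part iterates the decoding until only half of the variables matter. Plain iteration may gain just one variable per round, at exponential total cost. Instead we build several decoding schemes from disjoint sets of examples and decode one of them with the help of the others. This doubles the number of examples in every meet, so $O(\log n)$ rounds suffice.

Section 2 contains preliminaries, and Section 3 compares Horn covers with standard classes. Sections 4 and 5 give the two parts of the proof. The learning algorithm is presented in Section 6, and Section 7 describes what remains open.

## 2 Preliminaries

The *weight* $|\mathbf x|$ of a vector $\mathbf x\in\{0,1\}^n$ is its number of ones. Vectors are ordered componentwise, and the *meet* $\mathbf x\wedge\mathbf y$ is the componentwise AND. A *cube* $Q$ is obtained by fixing some of the coordinates, and its *dimension* is the number of free coordinates. We write $\pi_Q(\mathbf x)$ for $\mathbf x$ with the fixed coordinates of $Q$ overwritten. A cube of dimension $n'$ is identified with $\{0,1\}^{n'}$.

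A *Horn set* is a subset of $\{0,1\}^n$ that is closed under meets. Cubes are Horn sets, and so are intersections of Horn sets. A *Horn term* is a conjunction of literals with at most one negated variable. Its negation is a *Horn clause*, and a *Horn formula* is a conjunction of Horn clauses. The true vectors of a Horn formula form a Horn set.

We use PAC learning [19] with membership queries. The learner draws labeled examples from an unknown distribution and may ask for the value of the target $f$ at any vector. With probability at least $1-\delta$ it must output a Boolean circuit with error at most $\varepsilon$. Several of our subroutines are randomized but always return a correct answer, and for these we bound the expected time.

The theta function $\vartheta(G)$ of a graph is at least its independence number and at most the number of cliques needed to cover its vertices [14]. It can be computed to within $1/3$ in deterministic polynomial time [9]. Comparing the computed value with $m+1/2$ gives the following.

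**Proposition 1** *There is a deterministic polynomial-time test $\tau_m(G)\in\{0,1\}$ that equals $1$ if the vertices of $G$ can be covered by $m$ cliques, and equals $0$ if $G$ has an independent set of size $m+1$.*

We also need boosting on a finite set [7, 8].

**Lemma 2** *Let $Y$ be a nonempty finite set labeled by $f$, and let $0<\gamma\le1/2$. Suppose that a procedure, given any distribution on $Y$, returns a function with error at most $1/2-\gamma$. Then $T=\lfloor2\gamma^{-2}\ln|Y|\rfloor+1$ calls yield functions whose majority equals $f$ on all of $Y$.*

**PROOF.** Start with unit weights. In each round, call the procedure on the normalized weights and multiply the weight of every correctly classified point by $1-\gamma$. The final total weight is at most $|Y|e^{-(\gamma/2+\gamma^2)T}$. A point classified correctly at most $T/2$ times would have weight at least $(1-\gamma)^{T/2}\ge e^{-(\gamma+\gamma^2)T/2}$. This would give $\gamma^2T/2\le\ln|Y|$, contrary to the choice of $T$. $\Box$

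## 3 Horn covers

**Definition 3** *A* Horn cover *of $f:\{0,1\}^n\to\{0,1\}$ is a family of Horn sets, called* cells*, whose union is $\{0,1\}^n$ and on each of which $f$ is constant. The smallest number of cells in a Horn cover of $f$ is denoted by $hc(f)$.*

Part (b) of the next proposition is the connection with projection learning: the $R_i$ are the projections and the $c_i$ are the experts.

**Proposition 4**

(a) *Negating $f$, or restricting it to a cube, does not increase $hc(f)$.*

(b) *If Horn sets $R_1,\dots,R_\ell$ cover $\{0,1\}^n$ and $f$ agrees with $c_i$ on $R_i$, then $hc(f)\le\sum_i hc(c_i)$.*

(c) *For every Boolean function $g$, we have $hc(g(f_1,\dots,f_\ell))\le\prod_i hc(f_i)$.*

**PROOF.** For (a), keep the cells, or intersect them with the cube. For (b), intersect $R_i$ with each cell of $c_i$. For (c), take all intersections of one cell for each $f_i$. $\Box$

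Following [15, 20], a formula $\varphi=\rho_1c_1\vee\dots\vee\rho_\ell c_\ell$, where the $\rho_i$ and $c_i$ are terms, is *projective* if $\rho_i\varphi\equiv\rho_ic_i$ for every $i$. We put no bound on the length of the projections $\rho_i$.

**Proposition 5**

(a) *A function with an $s$-term DNF and an $s'$-clause CNF has $hc\le s+s'$.*

(b) *A Horn formula with $s$ clauses, or a monotone DNF with $s$ terms, has $hc\le s+1$.*

(c) *A decision tree that tests Horn terms and has functions $c_1,\dots,c_\ell$ at its leaves has $hc\le\sum_i hc(c_i)$. In particular, a decision list of $s$ Horn terms has $hc\le s+1$.*

(d) *A nested difference $H_1\setminus(H_2\setminus(\cdots\setminus H_\ell))$ of Horn formulas with $s$ clauses in total has $hc\le s+1$.*

(e) *A projective DNF with $\ell$ projections, all of them Horn terms, has $hc\le\ell(n+1)+1$.*

**PROOF.** For (a), use the cubes of the terms and of the negated clauses. For (b), use the set of true vectors of the Horn formula and the cubes of its negated clauses. A monotone DNF is the negation of a Horn formula.

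Both the true vectors and the false vectors of a Horn term form Horn sets. Hence the vectors reaching any one leaf in (c) form a Horn set, and Proposition 4(b) applies. In (d), the value is determined by the first violated clause, with the clauses of $H_1$ listed first, then those of $H_2$, and so on. Thus the function is a decision list of $s$ Horn terms.

In (e), the vectors satisfying no projection form a Horn set on which $\varphi=0$. Each $c_i$ has $hc\le n+1$ by (b), so Proposition 4(b) applies again. $\Box$

The proof of (e) gives the bound $1+\sum_i hc(c_i)$ for arbitrary experts $c_i$.

Three natural relaxations of our setting each lead to the problem of learning general DNF.

1. If only the true vectors have to be covered, then every DNF has a small cover.
2. If membership queries are withheld, then monotone DNF is already as hard as DNF [12].
3. Suppose that projections may have two negated variables. Given a DNF $\varphi$, let $\varphi^+$ result from replacing each $\bar x_i$ by a new variable $y_i$, and consider $\varphi^+\vee\bigvee_i(x_iy_i\vee\bar x_i\bar y_i)$. This formula is projective, with its terms as projections and with constant experts. It equals $\varphi(\mathbf x)$ when $\mathbf y$ is the complement of $\mathbf x$, and equals $1$ otherwise. So its examples and queries can be simulated from those of $\varphi$.

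The class studied here does not contain all projective DNF with short projections. For example, $\bigvee_{i\le n/2}\bar x_i\bar y_i$ has $2^{n/2}$ false vectors whose pairwise meets are true, so it needs $2^{n/2}$ cells.

There are doubly exponentially many Horn sets, so it is not immediate that few functions have small Horn covers. The following bound is not needed later, but it shows the effect of covering both labels.

**Proposition 6** *For $n\ge1$, at most $2^{m^2n(n+1)}$ functions of $n$ variables have $hc\le m$.*

**PROOF.** Suppose that two such functions $f,g$ agree on all vectors of weight less than $w$. Then they differ on at most $m^2$ vectors of weight $w$. Otherwise two of these vectors, $\mathbf x\ne\mathbf y$, share a cell of $f$ and a cell of $g$. Then $f$ and $g$ differ at $\mathbf x\wedge\mathbf y$, which has smaller weight. So the values below weight $w$ leave at most $(\binom nw+1)^{m^2}\le2^{nm^2}$ possibilities for the values at weight $w$. $\Box$

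## 4 Decoding a label from meets

From now on $hc(f)\le m$, and all algorithms know $m$ and have membership queries for $f$. Put $N=m^2+1$.

For vectors $\mathbf y_1,\dots,\mathbf y_N$, not necessarily distinct, let $G(\mathbf y_1,\dots,\mathbf y_N)$ be the graph on $\{1,\dots,N\}$ in which $i\ne j$ are adjacent iff $f(\mathbf y_i\wedge\mathbf y_j)=1$.

**Lemma 7** *If $f(\mathbf y_1)=\dots=f(\mathbf y_N)=b$, then $\tau_m(G(\mathbf y_1,\dots,\mathbf y_N))=b$.*

**PROOF.** Assign each $\mathbf y_i$ to a cell containing it. Two vectors assigned to the same cell have a meet with label $b$. If $b=1$, the graph is therefore covered by $m$ cliques. If $b=0$, some cell receives $m+1$ of the indices, and these form an independent set. $\Box$

A *rule* is a constant function, or a function of the form

$$h(\mathbf y)=\tau_m\bigl(G(\mathbf z_1,\dots,\mathbf z_{i-1},\mathbf y,\mathbf z_{i+1},\dots,\mathbf z_N)\bigr),\tag{1}$$

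specified by a position $i$ and $m^2$ *stored vectors* $\mathbf z_j$. A *decoder* $D$ is a majority of rules. Its *length* is $m^2$ times the number of rules, and $Z(D)$ denotes its set of stored vectors.

The edges between stored vectors can be found once and for all. Thus $D(\mathbf y)$ is computed from the values

$$f(\mathbf y\wedge\mathbf z),\qquad \mathbf z\in Z(D),$$

by a circuit of size polynomial in the length. For fixed $f$ and $n\ge1$, the number of decoders of length at most $r$ is at most

$$\bigl(3+N2^{m^2n}\bigr)^{r/m^2}\le2^{3rn}.\tag{2}$$

**Lemma 8** *Given a nonempty set $Y\subseteq\{0,1\}^n$, one can find, in expected time polynomial in $m$, $n$ and $|Y|$, a decoder $D$ of length at most $512m^6(1+\ln|Y|)$ such that $Z(D)\subseteq Y$ and $D=f$ on $Y$.*

**PROOF.** Put $\gamma=1/(8N)$, and let $\mu$ be a distribution on $Y$. We find a rule with accuracy at least $1/2+\gamma$ under $\mu$. Let the true vectors have probability $1/2+\eta$. If $|\eta|\ge\gamma$, a constant rule will do. Otherwise let $\mu_b$ be $\mu$ conditioned on $f=b$.

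Let $p_i$ be the probability that $\tau_m(G(\mathbf y_1,\dots,\mathbf y_N))=1$ when the first $i$ vectors are drawn from $\mu_1$ and the others from $\mu_0$, all independently. By Lemma 7, $p_0=0$ and $p_N=1$.

Choose a random rule (1) by taking $i$ uniformly, drawing $\mathbf z_j$ from $\mu_1$ for $j<i$, and drawing $\mathbf z_j$ from $\mu_0$ for $j>i$. Put

$$a_b=\Pr_{\mathbf y\sim\mu_b}[h(\mathbf y)=1],\qquad\Delta=a_1-a_0.$$

The expectation of $\Delta$ is $\frac1N\sum_{i=1}^N(p_i-p_{i-1})=1/N$. As $\Delta\le1$, we have $\Delta\ge1/(2N)$ with probability at least $1/(2N)$. In that case the accuracy of $h$ is

$$\tfrac12+\tfrac{\Delta}{2}+\eta(a_1+a_0-1)\ \ge\ \tfrac12+\tfrac1{4N}-\gamma\ =\ \tfrac12+\gamma .$$

The accuracy of a rule can be computed exactly with membership queries. So we draw rules until one is good enough, which takes at most $2N$ attempts in expectation.

Now apply Lemma 2. As $2\gamma^{-2}=128N^2\le512m^4$, the length is as claimed. $\Box$

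For $Y=\emptyset$ we use a constant decoder.

## 5 Finding the projections

In this section we express $f$, on a given sample, through its restrictions to a few cubes of half the dimension. These cubes take the place of the list of projections. They need not be cells of the cover.

Let $n\ge1$. We use three parameters:

$$k=\lceil\log_2(32n+1)\rceil,\qquad M=80n(r+1)^k,$$

where $r$ is the least positive integer satisfying

$$r\ \ge\ 512m^6\bigl(1+\ln(80n(r+1)^{2k})\bigr).\tag{3}$$

Then $r$ is polynomial in $m$ and $k$, and $M=(mk)^{O(k)}$. By (3) and Lemma 8, every set of at most $M(r+1)^k$ vectors has a decoder of length at most $r$.

### 5.1 Towers of decoders

A *tower* of height $j$ is a sequence $(D_1,\dots,D_j)$ of decoders, each of length at most $r$. Its *masks* are the vectors

$$\mathbf z_1\wedge\dots\wedge\mathbf z_j,\qquad\mathbf z_i\in Z(D_i).$$

There are at most $r^j$ masks, and possibly none. The tower of height $0$ has the single mask $\mathbf 1$.

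A tower computes a value at $\mathbf x$ as follows. It applies $D_1$ to $\mathbf x$. Each value $f(\mathbf x\wedge\mathbf z_1)$ that $D_1$ needs is replaced by the result of applying $D_2$ to $\mathbf x\wedge\mathbf z_1$, and so on. The only values of $f$ actually consulted are $f(\mathbf x\wedge\mathbf w)$ for masks $\mathbf w$.

The tower is *valid* at $\mathbf x$ if $D_i(\mathbf x\wedge\mathbf w)=f(\mathbf x\wedge\mathbf w)$ for every $i\le j$ and every mask $\mathbf w$ of $(D_1,\dots,D_{i-1})$. Downward induction on $i$ shows that a tower valid at $\mathbf x$ computes $f(\mathbf x)$.

The next lemma is the doubling step.

**Lemma 9** *Given $P\subseteq\{0,1\}^n$ with $|P|\le M$, and $0\le j\le k$, one can find, in expected time polynomial in $M$, a tower of height $j$ and a set $E\subseteq P$ such that*

(a) *the tower is valid at every vector of $P\setminus E$;*

(b) *$|E|\le(r+1)^j-1$;*

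(c) *for every mask $\mathbf w$, at least $2^j-1$ distinct vectors $\mathbf x\in E$ satisfy $\mathbf x\ge\mathbf w$.*

**PROOF.** For $j=0$ take $E=\emptyset$. Assume the statement for some $j<k$.

Put $P_1=P$. For $a=1,\dots,r+1$ in turn, apply the induction hypothesis to $P_a$, obtaining a tower $\mathcal T_a$ and a set $E_a$, and put $P_{a+1}=P_a\setminus E_a$. The sets $E_a$ are pairwise disjoint, and all $r+1$ towers are valid on $P'=P_{r+2}$. Let

$$Y=\{\mathbf x\wedge\mathbf w:\ \mathbf x\in P',\ \mathbf w\text{ is a mask of some }\mathcal T_a\}.$$

Since $|Y|\le M(r+1)r^j\le M(r+1)^k$, Lemma 8 gives a decoder $D$ of length at most $r$ with $Z(D)\subseteq Y$ and $D=f$ on $Y$.

For each $\mathbf z\in Z(D)$ fix one representation

$$\mathbf z=\mathbf x_{\mathbf z}\wedge\mathbf w_{\mathbf z},$$

where $\mathbf x_{\mathbf z}\in P'$ and $\mathbf w_{\mathbf z}$ is a mask of $\mathcal T_{b(\mathbf z)}$. There are at most $r$ stored vectors, so some index $a^*\le r+1$ differs from every $b(\mathbf z)$. Output the tower $\mathcal T_{a^*}$ followed by $D$, together with

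$$E=E_1\cup\dots\cup E_{r+1}\cup\{\mathbf x_{\mathbf z}:\mathbf z\in Z(D)\}.$$

The new tower is valid on $P'$, because $\mathcal T_{a^*}$ is valid there and $D=f$ on $Y$. As $P\setminus E\subseteq P'$, this gives (a). Part (b) follows from

$$|E|\le(r+1)\bigl((r+1)^j-1\bigr)+r=(r+1)^{j+1}-1.$$

For (c), a new mask has the form $\mathbf w\wedge\mathbf w_{\mathbf z}\wedge\mathbf x_{\mathbf z}$, where $\mathbf w$ is a mask of $\mathcal T_{a^*}$. It lies below $2^j-1$ vectors of $E_{a^*}$, below $2^j-1$ vectors of $E_{b(\mathbf z)}$, and below $\mathbf x_{\mathbf z}\in P'$. The sets $E_{a^*}$, $E_{b(\mathbf z)}$ and $P'$ are pairwise disjoint, so these are $2^{j+1}-1$ distinct vectors of $E$.

The whole recursion applies Lemma 8 fewer than $(r+1)^k\le M$ times, each time to at most $M^2$ vectors. As $m,n\le M$, the time bound follows. $\Box$

### 5.2 Halving the dimension

A *halving reduction* consists of cubes $Q_1,\dots,Q_s$, each of dimension at most $n/2$, and a circuit $C$. It computes the function

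$$\mathbf x\ \mapsto\ C\bigl(\mathbf x,f(\pi_{Q_1}(\mathbf x)),\dots,f(\pi_{Q_s}(\mathbf x))\bigr).$$

Call a mask *light* if its weight is at most $n/2$, and *heavy* otherwise. Both kinds are useful. If $\mathbf w$ is light, then the cube $Q=\{\mathbf y:\mathbf y\le\mathbf w\}$ has dimension at most $n/2$, and $\pi_Q(\mathbf x)=\mathbf x\wedge\mathbf w$. If $\mathbf w$ is heavy, then the cube $\{\mathbf y:\mathbf y\ge\mathbf w\}$ has dimension less than $n/2$, and by Lemma 9(c) it contains many examples.

**Lemma 10** *Given a distribution $\mu$ on a set $S\subseteq\{0,1\}^n$, one can find a halving reduction that has at most $M$ cubes, has circuit size polynomial in $M$, and differs from $f$ with probability at most $1/4$ under $\mu$. The expected time is polynomial in $M$ and the length of the description of $\mu$.*

**PROOF.** Draw $M$ vectors independently from $\mu$, and let $P$ be the set of vectors drawn. Start with an empty list $\mathcal L$ of cubes, and repeat the following steps.

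1. Apply Lemma 9 to $P$ with $j=k$, obtaining a tower $\mathcal T$ and a set $E$.
2. If $\mathcal T$ has a heavy mask $\mathbf w$, add the cube $\{\mathbf y:\mathbf y\ge\mathbf w\}$ to $\mathcal L$, delete its vectors from $P$, discard $\mathcal T$, and return to step 1.
3. Otherwise add every vector of $E$ to $\mathcal L$ as a cube of dimension $0$, and stop.

By Lemma 9(c), step 2 deletes at least $2^k-1\ge32n$ vectors whenever it finds a heavy mask. So it does so at most $M/(32n)$ times, and

$$|\mathcal L|\le q:=\frac{M}{32n}+(r+1)^k.$$

The final pair $(\mathcal L,\mathcal T)$ defines a halving reduction. If $\mathbf x$ lies in a cube $Q\in\mathcal L$, the reduction outputs $f(\pi_Q(\mathbf x))=f(\mathbf x)$. Otherwise it outputs the value of $\mathcal T$, all of whose masks are light. It uses at most $q+r^k\le M$ cubes. Its circuit consists of the membership tests for $\mathcal L$ and at most $(r+1)^k$ copies of decoder circuits.

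The reduction agrees with $f$ on every vector drawn. Indeed, such a vector either lies in a cube of $\mathcal L$, or belongs to the final $P\setminus E$, where $\mathcal T$ is valid.

It remains to bound the error under $\mu$. For fixed $f$, the function computed is determined by $(\mathcal L,\mathcal T)$. There are at most $(3^n+1)^q\le e^{2nq}$ possible lists. By (2), there are at most $2^{3rnk}\le e^{3n(r+1)^k}$ possible towers. So the natural logarithm of the number of possible outputs is at most

$$2nq+3n(r+1)^k=\frac M{16}+5n(r+1)^k=\frac M8 .$$

A fixed function with error above $1/4$ agrees with $f$ on all $M$ draws with probability at most $e^{-M/4}$. Hence our output has error above $1/4$ with probability at most $e^{-M/8}<1/2$. We compute its error exactly with membership queries, and start again if the error is too large. $\Box$

Applying Lemma 2 with $\gamma=1/4$ takes a majority of at most $32(1+\ln|S|)$ such reductions. Since majority has circuits of linear size, we obtain the following.

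**Theorem 11** *There is a bound $B=M^{O(1)}$ with the following property. Given a nonempty $S\subseteq\{0,1\}^n$ and membership queries for a function $f$ with $hc(f)\le m$, one can find, in expected time polynomial in $M$ and $|S|$, a halving reduction that equals $f$ on $S$. Its number of cubes and its circuit size are both at most $B(1+\ln|S|)$.*

## 6 Learning functions with small Horn covers

Algorithm Fit (Figure 1) applies Theorem 11 recursively. By Proposition 4(a), the same bound $m$ holds in every recursive call.

```
1: if n = 0 then query the value of f and return that constant
2: find a halving reduction (Q_1, ..., Q_s; C) that equals f on S
3: for i = 1, ..., s do
4:     S_i := the image of S under the projection onto Q_i
5:     h_i := Fit(f restricted to Q_i, S_i)
6: return the circuit C, with h_i (applied to the free coordinates
   of Q_i) in place of the i-th value of f
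```

Fig. 1. Algorithm Fit$(f,S)$, for a function $f$ of $n$ variables.

**Theorem 12** *Let $m,n\ge2$. There is a bound $K=K(m,n)=(m\log n)^{O(\log^2n)}$ such that, for every $f$ with $hc(f)\le m$ and every nonempty $S\subseteq\{0,1\}^n$, Algorithm* Fit *returns a circuit of size at most $K\sqrt{|S|}$ that equals $f$ on $S$. Its expected time is polynomial in $K$ and $|S|$.*

**PROOF.** By induction on the dimension, $h_i$ equals $f$ at $\pi_{Q_i}(\mathbf x)$ for every $\mathbf x\in S$. So on $S$ the returned circuit equals the reduction, and hence equals $f$.

Put $\lambda=1+\ln|S|$. Neither the dimension nor the sample size grows in a recursive call, so the bound $B\lambda$ of Theorem 11 holds in every call. Let $\sigma(n')$ be the largest size of a circuit returned in dimension at most $n'$. Then $\sigma(0)=1$ and

$$\sigma(n')\le B\lambda\bigl(1+\sigma(\lfloor n'/2\rfloor)\bigr).$$

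Thus $\sigma(n)\le(2B\lambda)^d$, where $d=\lfloor\log_2n\rfloor+1$. Furthermore,

$$\lambda^d\le(2d)^d\Bigl(1+\frac{\ln|S|}{2d}\Bigr)^d\le(2d)^d\sqrt{|S|}.$$

So we may take $K=(4Bd)^d$. Since $B=(m\log n)^{O(\log n)}$, this has the stated order. The number of calls obeys the same recurrence as the size, and each call takes expected time polynomial in $M$ and $|S|$. $\Box$

Taking $S=\{0,1\}^n$ in the bound $(2B\lambda)^d$ gives a purely structural consequence.

**Corollary 13** *Every function of $n\ge2$ variables with a Horn cover of size $m$ has a circuit of size $(mn)^{O(\log^2n)}$.*

We can now prove the main result. If no bound on the number of relevant variables is known, take $\nu=n$.

**Theorem 14** *Let $m\ge2$ and $2\le\nu\le n$ be given. The functions on $\{0,1\}^n$ that have a Horn cover of size at most $m$ and at most $\nu$ relevant variables are PAC learnable with membership queries, under every distribution, with circuits as hypotheses. The numbers of examples and queries are at most*

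$$(m\log\nu)^{O(\log^2\nu)}\cdot\mathrm{poly}\bigl(\log n,\,1/\varepsilon,\,\log(1/\delta)\bigr),$$

*and the running time is at most a bound of this form times a polynomial in $n$.*

**PROOF.** Put $K=K(m,\nu)$. Draw $L$ examples, where $L$ is chosen below, and let $S$ be the set of vectors drawn.

We first discard variables by the standard binary search. Maintain a set $R$ of relevant variables, initially empty, with characteristic vector $\mathbf e_R$. Suppose that $f(\mathbf x)\ne f(\mathbf x\wedge\mathbf e_R)$ for some $\mathbf x\in S$. Binary search on a chain from $\mathbf x\wedge\mathbf e_R$ to $\mathbf x$ finds a relevant variable outside $R$ with at most $\lceil\log_2n\rceil$ queries, and we add it to $R$. After at most $\nu$ additions and $O(\nu(L+\log n))$ queries, we have $f(\mathbf x)=f(\mathbf x\wedge\mathbf e_R)$ for all $\mathbf x\in S$.

Run Fit on the restriction of $f$ to the cube $\{\mathbf y:\mathbf y\le\mathbf e_R\}$, with the sample $\{\mathbf x\wedge\mathbf e_R:\mathbf x\in S\}$. Stop it if it exceeds twice its expected time bound, and make up to $\lceil\log_2(2/\delta)\rceil$ attempts. With probability at least $1-\delta/2$ this produces a circuit over the variables in $R$ that has size at most $K\sqrt L$ and equals $f$ on $S$.

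We finish with Occam's razor [3]. Counting the choices of $R$ and of the circuit, the natural logarithm of the number of possible hypotheses is at most

$$A=\nu\ln(n+1)+O\bigl(K\sqrt L\,\log(KL)\bigr).$$

The probability that one of them has error above $\varepsilon$ and is consistent with the sample is at most $e^{A-\varepsilon L}$. This is at most $\delta/2$ for a suitable $L$ polynomial in $K$, $\log n$, $1/\varepsilon$ and $\log(1/\delta)$. The bounds on queries and time now follow from Theorem 12. $\Box$

Combining this with Propositions 4 and 5 gives the applications listed in the Introduction.

**Corollary 15** *For representations of size polynomial in $n$, the following classes are PAC learnable with membership queries in time $2^{O(\log^3n)}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$:*

(a) *projective DNF whose projections are Horn terms of any length, also with Horn formulas, monotone DNFs or decision trees as experts;*

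(b) *decision lists and decision trees that test Horn terms, and in particular monotone term decision lists;*

(c) *nested differences of Horn formulas.*

*An arbitrary Boolean function of $\ell$ such representations is learnable in the same sense, with $2^{O(\ell\log^3n)}$ in place of $2^{O(\log^3n)}$.*

## 7 Concluding Remarks

We have shown that, with membership queries and quasi-polynomial time, projection learning needs no list of candidate projections, provided that projections and experts together give a small Horn cover. The algorithm never identifies the cover. Its existence is used only in Lemma 7.

The result falls short of the algorithms of [2, 4] for their special cases in two ways. First, it is not polynomial. One logarithm in the exponent comes from the height of the towers and the other from halving the dimension, and we do not know whether either is necessary. Second, it is a PAC result. The hybrid argument in Lemma 8 needs the stored vectors and the vector to be decoded to come from the same distribution, so it gives no mistake bound. We leave open whether Horn covers, or even monotone term decision lists, can be learned exactly from membership and equivalence queries in quasi-polynomial time.

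Proposition 6 shows that the number of functions is no obstacle to a polynomial algorithm. A first step towards one would be to decide whether the circuits in Corollary 13 can be made polynomial in $m$ and $n$.
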